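# Trading nonlinear degree for delays in nonlinear vector autoregressive models: quadratic feature libraries suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear vector autoregressive models (NVAR), or next-generation reservoir computers (NG-RC), predict a time series from the monomials of degree at most $M$ in its last $\Gamma$ samples. For data generated by a polynomial vector field of degree $p$, it has been argued that long forecasts require $M\ge p$. We ask whether this is a limitation of the model class or of its training. In every dimension $d\ge2$ and for every $M\ge2$, we construct models with $\Gamma=O(p^{d/M})$ taps whose autonomous forecasts converge to the true flow, to any prescribed order in the time step. The exponent $d/M$ is optimal under a finite-precision condition. By contrast, for almost every field of degree $p\ge3$, the quadratic least-squares fit converges to a wrong dynamics, whatever the number of taps. The successful models store intermediate results in a vanishing oscillation of their own output. For generic fields of degree $p\ge2d$, convergence without such an oscillation is locally possible if and only if $M\ge d+1$.

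## I. Introduction

An NVAR/NG-RC model combines an explicit library of delayed monomials with a linear readout [1]. When trained on a differential equation, it can be read as a multistep integrator [2,3]. The library contains $\binom{d\Gamma+M}{M}$ features, so it matters how far delays can replace nonlinear degree.

Gross [4] related the training error of these models to the Lie series of the flow map. He found that delays always lower the one-step error, but systematically lengthen forecasts only for $M\ge p$. His explanation is that a library with $M<p$ is structurally unable to represent the flow. The nonzero horizons observed at $M=2$ for the cubic Rabinovich–Fabrikant system were ascribed to a harmonic approximation.

Existing expressivity results do not decide this question. Volterra approximation lets the degree grow [5]. Quadratization lowers the degree of an ODE to two by adding state variables, which have to be initialized [6]. Quadratic neural ODEs use both additional states and time-dependent weights [7]. Closest to our construction is the theorem of Siegelmann, Horne and Giles [8] that neural NARX networks simulate recurrent networks, with a slowdown, by passing the hidden state through the output. Similar ideas underlie time-multiplexed reservoirs [9] and autoregressive computation with intermediate tokens [10]. An NVAR forecast is more constrained: it starts from samples of the true trajectory, has no external clock, and must stay close to that trajectory at every step.

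Here we show that quadratic features suffice under these constraints, and we determine the exchange rate between degree and delays. We then prove that one-step least squares generically misses these models. This supports the empirical finding of Ref. [4], but locates its cause in the training objective. It also gives a rigorous nonlinear instance of the gap between one-step and multistep fitting, which Ref. [11] quantifies for linear systems. The argument involves low-degree differential equations of high order. Such order–degree trade-offs were studied by dimension counting in Ref. [12]; we find the sharp limiting degree $d+1$.

## II. NVAR/NG-RC model

Consider
$$\dot x=f(x),\qquad x\in\mathbb R^d,\quad d\ge2, \tag{2.1}$$
where $f$ is polynomial of degree at most $p$. Let $\Phi_t$ be the flow, $\mathcal L=f\cdot\nabla$ the Lie derivative, and $F_j=\mathcal L^j\mathrm{id}$ the Lie coefficients. Then $x^{(j)}=F_j(x)$ and $\deg F_j\le1+j(p-1)$. "Almost every $f$" refers to Lebesgue measure on the coefficients.

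We write $h=\Delta t$. A *model of type* $(M,\Gamma)$ is a recurrence
$$y_n=W(y_{n-1},\dots,y_{n-\Gamma}),\qquad n\ge0, \tag{2.2}$$
where $W$ is a polynomial map of degree at most $M$. Its coefficients are the *weights*. A forecast starts from the true history $y_n=x(nh)$, $-\Gamma\le n<0$.

For a data distribution $x(0)\sim\mu$, the training error is
$$\varepsilon_{\rm train}^2=\int|y_0-x(0)|^2\,d\mu. \tag{2.3}$$
The forecast horizon $T_{\rm fch}$ is the first time $nh$ at which $|y_n-x(nh)|$ exceeds a fixed tolerance. As in Ref. [4], we let $h\to0$ with $M$ and $\Gamma$ fixed, and allow the weights to depend on $h$.

## III. Forecasting with low-degree feature libraries

### A. Expressivity of delay libraries

**Theorem 1.** *Let $M,p\ge2$ and $q\ge1$ be integers. There is a number of taps*
$$\Gamma\le C(d,M,q)\,p^{d/M}$$
*with the following property. For every $f$ of degree at most $p$, every closed ball $\Omega$ about the origin and all small $h$, there is a model of type $(M,\Gamma)$, with weights $O(h^{-4q(M-1)})$, such that each forecast from a history in $\Omega$ satisfies*
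$$|y_n-Y_n|\le Ch^q,\qquad |Y_n-\Phi_h(Y_{n-1})|\le Ch^{q+1} \tag{3.1}$$
*for some sequence $Y$ with $Y_n=y_n$ for $n<0$. These bounds hold up to and including the first step at which $y$ leaves $\Omega$, with $C$ independent of $n$, $h$ and the history. They persist if the history and every subsequent step are perturbed by at most $h^{6q}$.*

The proof is given in Appendix A. Its idea is that a high-order difference of a smooth trajectory is very small. A signal written into that difference can therefore be read back by a linear filter while barely affecting the forecast. One coordinate carries a self-starting clock of this kind, and another serves as memory. Products of clock and memory execute a program that evaluates the Lie coefficients over several steps.

The theorem has three consequences.

1. *Forecast horizon.* Suppose the true trajectory stays at distance at least $1$ inside $\Omega$, and let $\Lambda>0$ be a Lipschitz constant of $f$ on the unit neighborhood of $\Omega$. Gronwall's inequality and Eq. (3.1) give $|y_n-x(nh)|\le C'h^qe^{\Lambda nh}$ as long as the right side is below $1$. Hence
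$$T_{\rm fch}\ge\frac q\Lambda\ln\frac1h-O(1). \tag{3.2}$$
A delay-free library generically needs degree $q(p-1)+1$ to reach order $q$ [4].

2. *Long-time boundedness.* Let $V$ be smooth, let $\{V\le c\}$ be a compact subset of the interior of $\Omega$, and suppose $\mathcal LV<0$ where $V=c$. Equation (3.1) gives $V(Y_n)=V(Y_{n-1})+h\mathcal LV(Y_{n-1})+O(h^2)$. A forecast started in this trapping region therefore stays within $O(h^q)$ of it forever.

3. *Non-polynomial fields.* For every smooth $f$, ball $\Omega$ and $\epsilon>0$, there are a $\Gamma$ and quadratic models obeying Eq. (3.1) with right sides $Ch$ and $\epsilon h$ (Appendix A.6). In this sense, quadratic NG-RC models are universal approximators of flows.

Degree two is minimal. The forecasts of a model with $M=1$ span a space of dimension at most $d\Gamma+1$, and this rank bound passes to pointwise limits. Convergence on an open set would thus force a linear relation among the components of the $F_j$. Lemma 3 below excludes this for almost every $f$ with $p\ge3$.

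### B. Exchange rate between degree and delays

The number of taps in Theorem 1 is optimal if each stored number has $O(\log(1/h))$ digits.

**Theorem 2.** *Let $\mathcal W_h\subset\mathbb R$ have at most $h^{-\beta}$ elements. Suppose that, for all $f$ in a set of positive measure, the solution with $x(0)=0$ is reproduced to $O(h^q)$ on some interval $[0,T]$, $T>0$, by models of type $(M,\Gamma)$ whose weights and starting values have entries in $\mathcal W_h$. Then*
$$\binom{d\Gamma+M}{M}+\Gamma\ \ge\ \frac q\beta\binom{p+d}{d}. \tag{3.3}$$

The proof is in Appendix B. The models of Theorem 1 tolerate rounding of the weights and the history to multiples of $h^{7q}$. For small $h$ these numbers are bounded by $h^{-(4M-3)q}$, so the hypothesis holds with $\beta=(4M+5)q$. At this precision, and for fixed $d,M,q$, the least sufficient number of taps is
$$\Gamma_{\min}\asymp p^{d/M}. \tag{3.4}$$

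### C. Least-squares training and smooth forecasts

Let $\partial y_n=(y_n-y_{n-1})/h$. We say that a family of models *converges smoothly* on a nonempty open set $O$ if, for some $T>0$,
$$\partial^jy_{\lfloor t/h\rfloor}\to x^{(j)}(t)\qquad\text{for all } x(0)\in O,\quad 0<t\le T,\quad 0\le j\le\Gamma. \tag{3.5}$$
This excludes the oscillations used in Theorem 1.

**Theorem 3.** *Assume that $M=2$ and $p\ge3$, or that $M\le d$ and $p\ge2d$. For almost every $f$, the following holds for every $\Gamma$.*

*(a) Let $\mu$ have compact support that lies in no algebraic hypersurface. The least-squares model of type $(M,\Gamma)$ has $\varepsilon_{\rm train}\sim c\,h^\Gamma$ with $c>0$. For $x(0)$ outside an algebraic hypersurface, its forecasts converge on a short time interval to a curve different from $x(t)$. In particular, $T_{\rm fch}$ stays bounded as $h\to0$ for every sufficiently small tolerance.*

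*(b) No family of models of type $(M,\Gamma)$ converges smoothly on any nonempty open set.*

The hypothesis includes the setting $d=3$, $p=3$, $M=2$ of Ref. [4]. For generic fields, it shows that the exponent $\Gamma$ predicted there is exact.

The models of Theorem 1 have the much larger training error $h^q(1+o(1))$ (Appendix A.5). Within one and the same library, the minimizer of the one-step error thus has a bounded horizon, while other weights achieve Eq. (3.2).

The restriction $M\le d$ in part (b) is sharp.

**Theorem 4.** *For every polynomial $f$ there is a $\Gamma$ such that each point outside an algebraic hypersurface has a neighborhood on which some family of models of type $(d+1,\Gamma)$ converges smoothly.*

Theorems 3 and 4 are proved in Appendix C.

## IV. Summary

For a generic polynomial field of degree $p\ge2d$, libraries with sufficiently many delays fall into three regimes:

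1. For $M=1$, no choice of weights gives convergent forecasts.
2. For $2\le M\le d$, convergence of any order is possible, but it is never smooth, and least squares does not achieve it.
3. For $M\ge d+1$, smooth convergence is possible locally.

The degree $p$ determines the number of taps, through Eq. (3.4), but neither of the two thresholds.

These results are asymptotic. The construction uses large weights, high precision and a large constant in Eq. (3.4), so we do not propose it as a practical integrator. Theorem 3 does not cover ridge regression or the range $3\le M\le d$, $M<p<2d$. It also remains open whether Theorem 4 has a global version, and whether a practical optimizer of the multistep loss finds models that use their own output as memory.

## Appendix A: Construction of the model

Set
$$k=4q,\qquad\sigma=h^q,\qquad\delta=\sigma^3,\qquad\theta=1-\kappa h,\qquad\rho(z)=(1-z)(1-\theta z)^{k-1},$$
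where $\kappa\ge1$ is fixed in Lemma 1. Let $S$ be the backward shift, $(Sy)_n=y_{n-1}$. We call
$$g=h^{-k}\rho(S)y$$
the *drive* of $y$. Since $\rho(0)=1$, a model can be specified by expressing $g_n$ through the past.

Let $r_0$ be the radius of $\Omega$, and let $\Omega'$ be the concentric ball of radius $2^k(r_0+1)$. Throughout, "bounded" means uniformly for small $h$.

### A.1 Control through the drive

Put $\mathcal Ku=u\circ\Phi_{-h}$ and
$$U_j=h^{-j}(1-\mathcal K)(1-\theta\mathcal K)^{j-1}\mathrm{id},\qquad U=U_k .$$
A true trajectory has drive $U(x(nh))$. In the Taylor expansions of $(1-\mathcal K)/h$ and $(1-\theta\mathcal K)/h$, the coefficient of $h^l$ has degree at most $l+1$ in $\mathcal L$. For each fixed $i$, and locally uniformly, we therefore have
$$U\circ\Phi_{ih}=\sum_{l=1}^{5q-1}\tau_{il}(h)F_l+O(\sigma) \tag{A1}$$
with polynomials $\tau_{il}$.

The following lemma adapts the high-gain argument of observer theory [13].

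**Lemma 1.** *There is a $\kappa$ such that the following holds for small $h$. Suppose $Y_n\in\Omega'$ for $-k\le n\le n_1$, and $Y_n=x(nh)+O(h^k\sigma)$ for $n<0$. Then*
$$\max_{0\le n\le n_1}\frac{|\Phi_{-h}(Y_n)-Y_{n-1}|}{h}\le2\max_{0\le n\le n_1}|h^{-k}\rho(S)Y_n-U(Y_n)|+O(\sigma),$$
*uniformly in $n_1$.*

*Proof.* We have $U_j\to\mathcal L(\mathcal L+\kappa)^{j-1}\mathrm{id}$ in $C^1$ on balls. For small $h$, the Lipschitz constant of $U_j$ on a ball slightly larger than $\Omega'$ is thus at most $\Lambda_0\kappa^{j-1}$, with $\Lambda_0$ independent of $\kappa$. Define
$$r_{j,n}=h^{-j}(1-S)(1-\theta S)^{j-1}Y_n-U_j(Y_n),\qquad m_j=\max_{0\le n\le n_1}|r_{j,n}|.$$
Then $r_{1,n}=[\Phi_{-h}(Y_n)-Y_{n-1}]/h$. For $j<k$ we have $r_{j,-1}=O(\sigma)$ and
$$r_{j,n}=\theta r_{j,n-1}+hr_{j+1,n}+\theta\,[U_j(Y_{n-1})-U_j(\Phi_{-h}(Y_n))].$$
Summing the geometric series gives
$$m_j\le\kappa^{-1}(m_{j+1}+\Lambda_0\kappa^{j-1}m_1)+O(\sigma).$$
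Multiply by $\kappa^{1-j}$ and sum over $j<k$ to obtain
$$m_1\le\kappa^{1-k}m_k+k\Lambda_0\kappa^{-1}m_1+O(\sigma).$$
Any $\kappa\ge\max(1,2k\Lambda_0)$ now gives the claim. ∎

### A.2 The program

A *program* with input $X\in\mathbb R^d$ is a list of cells $\zeta_1,\dots,\zeta_J$ with $\zeta_1=1$. We set $\zeta_j=0$ for $j\le0$. Each cell with $j\ge2$ is of one of two kinds:

- A *linear cell* is $\zeta_j=\sum_{1\le i<j}\alpha^{(1)}_{ji}\zeta_i$. It is *blank* if all its coefficients vanish.
- A *call* is $\zeta_j=B(\zeta_{j-2},\dots,\zeta_{j-1-J};X)$. The cell $j-1$ must be blank.

All calls use the same polynomial $B$, which has degree at most $M$ and satisfies $B(0;X)=0$.

We build a program that computes every component of $F_l(X)$, $1\le l<5q$, by splitting exponents in the manner of Paterson and Stockmeyer [14]. Let $b=\lceil(5qp)^{1/M}\rceil$, and consider the table of $Mb^d$ monomials
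$$X^{b^i\eta},\qquad0\le i<M,\quad\eta\in\{0,\dots,b-1\}^d .$$
The table can be ordered so that each entry is $1$, a coordinate $X_a$, or a product of two earlier entries. Since $\deg F_l<b^M$, base-$b$ expansion of the exponents writes each required component as a form $B_\iota$ of degree $M$ in the table entries.

Put $J_1=1+(d+4)Mb^d$ and $J_2=J_1+5qdMb^d$, and define
$$B(s;X)=s_1s_2+\sum_{a=1}^dX_as_{2+a}+\sum_\iota B_\iota .$$
Here the forms $B_\iota$ act on disjoint blocks of $Mb^d$ variables among $s_{J_1+1},\dots,s_{J_2}$. The program has three parts.

1. *The table.* Each new entry takes $d+2$ argument cells, a blank and a call. A product uses $s_1$ and $s_2$. The coordinate $X_a$ is loaded once, in cell $j_a$, by setting $s_{2+a}=1$. The remaining argument cells are zero. This part has at most $J_1$ cells, so the forms $B_\iota$ see only zeros.
2. *The Lie coefficients.* For each $\iota$, write $J_2$ argument cells that contain the table in block $\iota$ and zeros elsewhere. Follow them by a blank and a call.
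3. *The output.* The last $k$ cells are linear combinations of the first $J-k$ cells, to be chosen in Appendix A.4.

Thus $J=O(b^d)=O(p^{d/M})$. Padding with blanks before the output makes $J$ depend only on $d,M,p,q$.

We write $\zeta^{(1)}_j=\zeta_j$. For $a\ge2$ we introduce further outputs $\zeta^{(a)}_j=\sum_{i\le J-k}\alpha^{(a)}_{ji}\zeta_i$ for $j>J-k$, and set $\zeta^{(a)}_j=0$ otherwise. All coefficients $\alpha^{(a)}_{ji}$ not mentioned are zero.

### A.3 The clock

Let $R=2J+1$, $K=kR$ and $L=6K+1$. The times $n\ge0$ are divided into *cycles* of length $L$, and $n\bmod L$ is the *phase*. Define
$$\sum_{j=0}^Kc_jz^j=(1-z^R)(1-\theta^Rz^R)^{k-1}. \tag{A2}$$
This polynomial is divisible by $\rho$, with a bounded quotient. Moreover $c_0=1$ and $c_K\to1$.

Set $c_n=0$ for $n<0$ and for $K<n<L$, and extend $L$-periodically to $n\ge0$. The nonzero entries, called *pulses*, occur at the phases $0,R,\dots,kR$. Products of sequences are taken pointwise.

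**Lemma 2.** *There are polynomials $A(z)=\sum_{i=1}^{5K}A_iz^i$ and $D(z)=\sum_{i=K+1}^{2K}D_iz^i$ with bounded coefficients such that*
$$\mathcal G(w)=1+A(S)[w^2]+\rho(S)D(S)[w\,S^Kw] \tag{A3}$$
*satisfies $\mathcal G(c)_n=c_n$ for all $n\ge0$.*

*Proof.* All lags are at most $5K$, so $\mathcal G(c)_n$ involves no pulse of an earlier cycle. With $E(z)=\sum_{j=0}^Kc_j^2z^j$, the condition is
$$\sum_{j=1}^{6K}(c_j-1)z^j=A(z)E(z)+c_Kz^K\rho(z)D(z).$$
Choose $A_1,\dots,A_{2K}$ successively so that $AE$ matches the left side in degrees $1,\dots,2K$. Choose $A_{5K},\dots,A_{2K+1}$ successively to match degrees $6K,\dots,3K+1$. The remainder has the form $z^{2K+1}r(z)$ with $\deg r<K$.

Since $\rho\to(1-z)^k$ and $E(1)\ge1$, the polynomial $E$ has a bounded inverse modulo $\rho$. Hence $r=\tilde AE+\rho\tilde r$ with bounded polynomials of degrees $\deg\tilde A<k$ and $\deg\tilde r<K$. Add $z^{2K+1}\tilde A$ to $A$, and take $D=z^{K+1}\tilde r/c_K$. ∎

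### A.4 The recurrence

The first coordinate of the drive is the memory, $v=g^{(1)}$. The second carries the clock, $w=\delta g^{(2)}$. Define
$$\gamma_{j,n}=\frac{w_{n-J-j}}{c_K},\qquad o^{(a)}_n=\sum_{j=1}^J\gamma_{j,n}\sum_{1\le i<j}\alpha^{(a)}_{ji}v_{n-j+i},$$
$$B_n=B\big(v_{n-1},\dots,v_{n-J};\,y^{(1)}_{n-\lambda_1},\dots,y^{(d)}_{n-\lambda_d}\big),\qquad\lambda_a=K+J+j_a .$$
We call $\gamma_j$ the *gate* of cell $j$. The model is
$$\begin{aligned}
g^{(1)}_n&=o^{(1)}_n+\gamma_{1,n}w_{n-J-1-K}+\sigma B_n+\sigma^{-1}\sum_{j\text{ a call}}\gamma_{j,n}v_{n-1},\\
g^{(2)}_n&=o^{(2)}_n+\delta^{-1}\mathcal G(w)_n,\\
g^{(a)}_n&=o^{(a)}_n\qquad(a\ge3).
\end{aligned} \tag{A4}$$
It has degree at most $M$ and uses $\Gamma=5K+k=O(p^{d/M})$ taps.

It remains to choose the output cells. In the cycle beginning at $\nu L$, put $X=y_{\nu L-1}$. Define the *ideal drive* $g^*$ to equal $(\zeta^{(a)}_j(X))_a$ at phase $K+J+j$, for $1\le j\le J$, and zero at all other phases. Define the *target* at phase $i$ by
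$$t_{\nu L+i}=\sum_l\tau_{i+1,l}(h)F_l(X).$$
We require, in every coordinate,
$$\rho(z)\ \Big|\ \sum_{i=0}^{L-1}(g^*_{\nu L+i}-t_{\nu L+i})z^i . \tag{A5}$$
Any $k$ consecutive powers of $z$ form a basis modulo $\rho$, including at $h=0$. The target is linear in cells already computed. Hence Eq. (A5) determines the $k$ outputs of each coordinate as linear combinations of the first $J-k$ cells, with bounded coefficients.

Substituting $g=h^{-k}\rho(S)y$ in Eq. (A4) shows that the weights are $O(h^{-k(M-1)})$. A perturbation of size $h^{6q}$ in one step adds $O(\sigma^2)$ to Eq. (A4). It is included in the estimates below.

### A.5 Proof of Theorem 1

The history satisfies $|g_n|\le C_0$ for $-5K\le n<0$, with $C_0$ independent of $h$. We argue by induction on $n_1\ge0$. Suppose that $y_n\in\Omega$ for $n<n_1$, and that
$$|v_n|\le C_1,\qquad|w_n-c_n|\le C_1\delta\qquad(-5K\le n<n_1). \tag{A6}$$
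Implied constants may depend on $C_1$, but not on $n_1$. The estimates concern times up to $n_1$.

*Step 1: the program is executed.* By Eq. (A6), $\gamma_{j,n}=c_{n-J-j}/c_K+O(\sigma^3)$. A pulse at time $n_0$ therefore opens gate $j$ at time $n_0+J+j$, while closed gates are $O(\sigma^3)$. Pulses are at least $2J+1$ steps apart. Thus at most one gate is open at a time, and none is open during $n_0+1,\dots,n_0+J$.

If no gate is open, or the open gate belongs to a blank cell, Eq. (A4) gives
$$v_n=\sigma B_n+O(\sigma^2).$$
If the open gate $j$ belongs to a call, the preceding cell is blank, so
$$v_n=\gamma_{j,n}B_{n-1}+O(\sigma).$$
An open linear cell produces $\gamma_{j,n}$ times its linear combination, up to $O(\sigma)$. Cell $1$ produces $c_{n_0}c_{n_0-K}/c_K+O(\sigma)$. The main term here is $1$ for the last pulse of the cycle and $0$ for the others.

Since $B(0;\cdot)=0$, induction on $j$ shows that the earlier pulses produce only values $O(\sigma)$. After the last pulse, the open gates equal $1+O(\sigma^3)$. The lag $\lambda_a$ makes cell $j_a$ read exactly $X_a$, and every other $y$-argument in a call multiplies a value $O(\sigma)$. The same induction then gives
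$$v_n=g^{*(1)}_n+O(\sigma),\qquad o^{(a)}_n=g^{*(a)}_n+O(\sigma)\quad(a\ge2). \tag{A7}$$

*Step 2: clock errors do not accumulate.* Put $e=w-c$. By Lemma 2 and Eqs. (A6) and (A7),
$$e=2A(S)[ce]+\rho(S)D(S)[c\,S^Ke+e\,S^Kc]+\delta g^{*(2)}+O(\delta\sigma). \tag{A8}$$
The lags of $\rho D$ lie in $[K+1,3K]$. Hence the second term vanishes at the phases in $I=[0,K]\cup(5K,6K]$, and so does the third. The first term involves $e$ only at earlier pulses of the same cycle. Induction on the phase gives
$$e_n=O(\delta\sigma)\qquad\text{at the phases in }I. \tag{A9}$$

At the other phases, the linear terms of Eq. (A8) involve only the current cycle and the $K$ steps before it. On those $K$ steps, $|e|\le C_0\delta$ if the cycle is the first one, and Eq. (A9) applies otherwise. Therefore $|e_n|\le C_2\delta+O(\delta\sigma)$, with $C_2$ independent of $C_1$.

The bound on $g^*$ over $X\in\Omega$ is also independent of $C_1$. Choose $C_1>1+\max(C_0,C_2,\sup|g^*|)$, and then take $h$ small. This proves Eq. (A6) at time $n_1$.

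*Step 3: the oscillation is removed.* Equation (A9) holds at all pulses, so $w^2=c^2+O(\delta\sigma)$ at all times under consideration. Put
$$\chi=D(S)[w\,S^Kw-c\,S^Kc].$$
Then $\chi=O(\delta)$. For $-k\le n<0$ we even have $\chi_n=O(\delta^2)$, so we may replace $\chi$ by zero at negative times. Equations (A3), (A4) and (A7) give
$$g^{(2)}=\delta^{-1}c+\delta^{-1}\rho(S)\chi+g^{*(2)}+O(\sigma).$$

By Eqs. (A2) and (A5), the restrictions of $c$ and of $g^*-t$ to a cycle are images under $\rho(S)$ of bounded sequences supported in that cycle. Consequently
$$g=t+\rho(S)\phi+O(\sigma),$$
where $\phi=O(\delta^{-1})$ and $\phi_n=0$ for $n<0$.

Set $Y=y-h^k\phi$. Then $|y-Y|=O(h^k/\delta)=O(\sigma)$, which is the first bound in Eq. (3.1). By Eq. (A1), at phase $i$,
$$h^{-k}\rho(S)Y_n=U(\Phi_{(i+1)h}(X))+O(\sigma). \tag{A10}$$

*Step 4: the remaining sequence follows the flow.* The absolute values of the coefficients of $\rho-1$ sum to at most $2^k-1$. Equation (A10) therefore places $Y_{n_1}$ in $\Omega'$, and Lemma 1 applies. Let $m$ denote the left side of its inequality.

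We have $|Y_n-\Phi_h(Y_{n-1})|\le2hm$ and $X=Y_{\nu L-1}+O(\sigma)$. Summing over at most $L$ steps gives
$$Y_n=\Phi_{(i+1)h}(X)+O(\sigma+hm).$$
Lemma 1 and Eq. (A10) now yield $m=O(\sigma+hm)$, and hence $m=O(\sigma)$. This is the second bound in Eq. (3.1). ∎

For an unperturbed first step, $y_0-x(0)=h^k[g_0-U(x(0))]$, where $g_0^{(2)}=\delta^{-1}+O(\sigma)$ and the other coordinates of $g_0$ are bounded. The training error is therefore $h^q(1+o(1))$.

### A.6 Smooth vector fields

Polynomiality of $f$ was used only to compute the $F_l$ in the program. For smooth $f$, take $q=1$ and compute instead polynomials within $\epsilon'$ of the $F_l$ on $\Omega$.

This adds a term of size at most $C'\epsilon'$ to Eq. (A10). For small $h$, the constant $C'$ is independent of the program, because the $\tau_{il}(0)$ are the coefficients of $\mathcal L(\mathcal L+\kappa)^{k-1}$. Step 4 then gives $m\le4C'\epsilon'+O(h)$. Choosing $\epsilon'$ small proves the third consequence in Sec. III A.

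## Appendix B: Lower bound on the number of taps

We prove Theorem 2 by a covering argument of Kolmogorov–Tikhomirov type [15]. Let $x_f$ be the solution with $x_f(0)=0$.

The Wronskian at $t=0$ of the monomials of degree at most $p$ along $x_f$ is a polynomial in the coefficients of $f$. It is nonzero for $\dot x_a=\omega_a(1+x_a)$ with rationally independent $\omega_a$, since the monomials in the $1+x_a$ are then distinct exponentials. For almost every $f$, the expression
$$\|u\|_f=\max_{0\le t\le T}\Big|\int_0^tu(x_f(s))\,ds\Big|$$
is therefore a norm on the vector fields $u$ of degree at most $p$.

Fix a norm $\|\cdot\|$ on the coefficients. We pass to one of countably many subsets of the given set, retaining positive outer measure. We may then assume that the following are uniform in $f$: the time $T$, the bounds on $f$ and $x_f$, the constant and range of validity of the estimate $O(h^q)$, and the constant in $\|\cdot\|\le C\|\cdot\|_f$. Subtracting the integral equations of two fields gives
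$$\|f-\tilde f\|\le C\max_{t\le T}|x_f(t)-x_{\tilde f}(t)|.$$

If the two fields share their weights and starting values, their solutions differ by $O(h^q)$ at the grid points. By Gronwall's inequality, the derivative of the difference is $O(\|f-\tilde f\|)$. Hence
$$\|f-\tilde f\|\le Ch^q+Ch\|f-\tilde f\|,$$
so $\|f-\tilde f\|=O(h^q)$.

There are $N=d\binom{d\Gamma+M}{M}+d\Gamma$ weights and starting values. Our set is thus covered by at most $h^{-\beta N}$ sets of diameter $O(h^q)$, in a space of dimension $d\binom{p+d}{d}$. Positive outer measure requires $\beta N\ge qd\binom{p+d}{d}$, which is Eq. (3.3). ∎

## Appendix C: Differential identities

A *differential identity* of $f$ is a nonzero polynomial in finitely many derivatives $x_a^{(j)}$ that vanishes identically upon substituting $x^{(j)}=F_j(x)$. In this appendix, subscripts on $x$ denote coordinates.

### C.1 Absence of low-degree identities

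**Lemma 3.** *Under the hypothesis of Theorem 3, almost every $f$ has no differential identity of degree at most $M$, of any order.*

*Proof.* At a fixed order, the absence of identities means that a certain matrix, polynomial in the coefficients of $f$, has full column rank. There are countably many orders, so one example suffices in each of the two cases.

*Case $M\le d$, $p\ge2d$.* Let $\dot\xi_l=\xi_l^{d+1}$ for $1\le l\le d$. Write $\pi_m=\sum_l\xi_l^m$, and put $x_a=\pi_a$. Then $\dot\pi_m=m\pi_{m+d}$. By Newton's identities, $x$ obeys a polynomial system of degree at most $2d$.

Each $x_a^{(j)}$ is a nonzero multiple of $\pi_{a+jd}$, and the indices $a+jd$ are distinct. It remains to recall the classical fact that products of at most $d$ power sums in $d$ variables are linearly independent. Indeed, $\pi_{m_1}\cdots\pi_{m_l}$ contains the monomial $\xi_1^{m_1}\cdots\xi_l^{m_l}$, which occurs in no other product of at most $l$ power sums.

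*Case $M=2$, $p\ge3$.* Let $\dot\xi_l=\xi_l^3/2$, and let $x_a$ be the elementary symmetric polynomials in $\xi$. They obey the cubic system
$$2\dot x_a=(x_1^2-2x_2)x_a-x_1x_{a+1}+(a+2)x_{a+2},\qquad x_{d+1}=x_{d+2}=0 .$$
Put $u_l=\xi_l^2$. For $I\subset\{1,\dots,d\}$, let $G_j(u_I)$ be the $j$th derivative at $t=0$ of $\prod_{l\in I}(1-tu_l)^{-1/2}$. It is homogeneous of degree $j$, all its coefficients are positive, and
$$x_a^{(j)}=\sum_{|I|=a}G_j(u_I)\prod_{l\in I}\xi_l .$$

We first show that the monomials of degree at most two containing some $x_d^{(j)}$ are independent. Every $\xi$-monomial of $x_a^{(i)}x_d^{(j)}$ has exactly $d-a$ odd exponents, while those of $x_d^{(j)}$ have $d$. These families can therefore be treated separately.

- The $x_d^{(j)}$ have distinct degrees.
- For $a<d$, the part of $x_a^{(i)}x_d^{(j)}$ that is even in $\xi_1,\dots,\xi_a$ is a fixed monomial times $G_i(u_1,\dots,u_a)G_j(u_1,\dots,u_d)$. These products are homogeneous of degree $i+j$ and have degree $j$ in $u_d$, so they are independent.
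- For $a=d$, we need the independence of the products $G_iG_j$ with $i\le j$ and $i+j$ fixed. Substitute $u_{1,2}=e^{\pm\mathrm i\varphi}$, and set the other $u_l$ to zero. Then $G_j=j!\,P_j(\cos\varphi)$, where $P_j$ is the Legendre polynomial. By orthogonality, the lowest Legendre polynomial occurring in $P_iP_j$ is exactly $P_{j-i}$. This proves independence.

It remains to show that an identity contains no monomial free of $x_d$ and its derivatives. For $d\ge3$, this follows by induction on $d$, upon setting $\xi_d=0$.

For $d=2$, let $b_{ij}=b_{ji}$ be the coefficients of $x_1^{(i)}x_1^{(j)}$, and $b_j$ those of $x_2^{(j)}$. Setting $\xi_2=0$ shows that the constant term and the terms linear in the $x_1^{(j)}$ vanish. It also gives $\sum b_{ij}G_i(u)G_j(u)=0$. The part of the identity that is odd in both $\xi_1$ and $\xi_2$ reads
$$2\sum b_{ij}G_i(u_1)G_j(u_2)+\sum b_jG_j(u_1,u_2)=0 .$$
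Setting $u_1=u_2$ gives $b_j=0$ for all $j$, and then $b_{ij}=0$. ∎

### C.2 Proof of Theorem 3

Let $f$ be as in Lemma 3.

(a) Put $Z_n=(\partial^jy_n)_{j<\Gamma}$. Every model of type $(M,\Gamma)$ can be written uniquely as
$$\partial^\Gamma y_n=Q(Z_{n-1}),\qquad\deg Q\le M. \tag{C1}$$
Its one-step error is $h^\Gamma$ times the residual of Eq. (C1) on the true samples. On those samples, $Z_{-1}\to\mathbf F=(F_0,\dots,F_{\Gamma-1})$ and the left side tends to $F_\Gamma$, uniformly on the support of $\mu$.

By Lemma 3 and the assumption on $\mu$, the limiting Gram matrix of the monomials is positive definite. The least-squares solution therefore converges to the minimizer $Q_*$ of $\|F_\Gamma-Q(\mathbf F)\|_{L^2(\mu)}$. The residual $\Delta=Q_*(\mathbf F)-F_\Gamma$ is a nonzero polynomial map, again by Lemma 3. Hence
$$h^{-\Gamma}\varepsilon_{\rm train}\to\|\Delta\|_{L^2(\mu)}>0 .$$

Together with $\partial^jy_n=\partial^jy_{n-1}+h\partial^{j+1}y_n$, Eq. (C1) is a consistent one-step method for
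$$y^{(\Gamma)}=Q_*(y,\dots,y^{(\Gamma-1)})$$
with initial data $\mathbf F(x(0))$. The forecasts converge to its solution on a short interval. That solution satisfies
$$y(t)-x(t)=\Delta(x(0))\,\frac{t^\Gamma}{\Gamma!}+O(t^{\Gamma+1}),$$
which proves the claim wherever $\Delta(x(0))\ne0$.

(b) The first coordinate of Eq. (2.2) is a nonzero polynomial relation of degree at most $M$ among $y_n,\partial y_n,\dots,\partial^\Gamma y_n$. Normalize its coefficient vector to length one, and pass to a convergent subsequence as $h\to0$. By Eq. (3.5), the nonzero limit vanishes at $(F_0,\dots,F_\Gamma)$ on the open set $\Phi_T(O)$. It is therefore a differential identity, contrary to Lemma 3. ∎

### C.3 Proof of Theorem 4

Fix a coordinate $a$. The number of monomials of degree at most $d+1$ in $x_a,\dots,x_a^{(N)}$ grows like $N^{d+1}$. As functions of $x$, they are polynomials of degree $O(N)$, and so span a space of dimension $O(N^d)$. Hence $x_a$ satisfies an identity of degree at most $d+1$.

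Choose such an identity of minimal degree. Its partial derivative $\Sigma_a$ with respect to its highest-order variable has lower degree, and so is not an identity. Time differentiation does not raise the degree. For a common order $\ell$, we thus obtain identities of degree at most $d+1$ of the form
$$\Sigma(Z)\,x^{(\ell)}+\Theta(Z)=0,\qquad Z=(x,\dots,x^{(\ell-1)}),\quad\Sigma=\mathrm{diag}(\Sigma_a).$$
The determinant of $\Sigma$ is a nonzero polynomial in $x$. Fix a point where it does not vanish, and rescale the rows so that $\Sigma$ is the identity matrix $\mathbb 1$ there. We work in a small ball around the corresponding value of $Z$, on which $\|\mathbb 1-\Sigma\|\le1/2$. Put $H=-\Sigma^{-1}\Theta$.

With $Z_n=(\partial^jy_n)_{j<\ell}$ and $u_n=\partial^\ell y_n$, define a model of type $(d+1,\ell+1)$ by the relaxation step
$$u_n=u_{n-1}-\Sigma(Z_{n-1})u_{n-1}-\Theta(Z_{n-1}).$$
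The defect $e_n=u_n-H(Z_n)$ satisfies $e_{-1}=O(h)$ and
$$e_n=[\mathbb 1-\Sigma(Z_{n-1})]e_{n-1}-[H(Z_n)-H(Z_{n-1})]. \tag{C2}$$
As long as $Z$ stays in the ball and $|e_{n-1}|\le1$, we have $Z_n-Z_{n-1}=O(h)$. Thus $|e_n|\le|e_{n-1}|/2+O(h)$, and so $e_n=O(h)$.

It follows that $Z_n$ obeys a first-order scheme for $x^{(\ell)}=H(Z)$, an equation that the true trajectory solves. For nearby initial states and on a short time interval, $Z_n$ therefore stays in the ball, and $Z_n$ and $u_n$ are within $O(h)$ of the true derivatives.

The last bracket in Eq. (C2) then equals $hx^{(\ell+1)}(nh)+O(h^2)$. The same contraction gives
$$e_n/h=-\Sigma(Z_n)^{-1}x^{(\ell+1)}(nh)+O(2^{-n}+h).$$
Hence
$$\partial^{\ell+1}y_n=-\Sigma(Z_{n-1})e_{n-1}/h=x^{(\ell+1)}(nh)+O(2^{-n}+h).$$
This proves Eq. (3.5) with $\Gamma=\ell+1$. ∎
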